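# Cost-Efficient Worker Recruitment Without Dependence on the Quality Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Cost-efficient Worker Recruitment Problem (CWRP), every task must be visited on a round trip of some worker, and the goal is to maximize the total quality divided by the total length. For workers of different qualities in Euclidean space, Wang and Wu stated an approximation ratio of $1/\rho-\epsilon$, where $\rho$ is the largest ratio between two qualities. We remove the dependence on $\rho$. In every fixed dimension $d\ge2$, we give a deterministic $(1-\epsilon)$-approximation for any number of workers with arbitrary qualities. On $N$ points it runs in time $2^{O(\epsilon^{1-d}\log(1/\epsilon))}N^{O(1)}$, which is optimal under Gap-ETH up to the logarithm in the exponent. In a general metric, we obtain the ratio $1/2$. Both ratios extend to task-dependent qualities when all tasks rank the workers in the same order, at a higher polynomial running time in the Euclidean case. Without a common order, we obtain the ratio $0.231$ in any metric.**

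***Index Terms*—Spatial crowdsourcing, worker recruitment, multiple-depot routing, approximation schemes.**

## I. Introduction

A spatial crowdsourcing platform sends people to places where a photo or a measurement is needed. It pays for their travel, and the value of the data depends on who collects it. Wang and Wu [1] modeled this trade-off as the CWRP, which asks for round trips that cover all tasks and maximize the quality per unit of distance.

For example, place two tasks $l_1,l_2$ at positions 1 and 2 of a road. Worker $w_1$ has quality 1 and starts at 0. Worker $w_2$ has quality 10 and starts at 4.

| Schedule | $w_1$ | $w_2$ | Quality / length |
|---|---|---|---|
| Shortest | $\{l_1,l_2\}$ | $\{\}$ | $2/4=0.50$ |
| Split | $\{l_1\}$ | $\{l_2\}$ | $11/6\approx1.83$ |
| Optimal | $\{\}$ | $\{l_1,l_2\}$ | $20/6\approx3.33$ |

The general Euclidean bound of [1, Theorem 4] is $1/\rho-\epsilon$, and it comes from planning the tours without looking at the qualities. No such method can beat $1/\rho$, as one task halfway between two workers shows. A better algorithm must choose the assignment and the routes together.

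Our starting point is that joining two tours never lowers the quality, because the better worker can take over both. In Euclidean space, this lets us merge the tours that crowd a boundary, so a dynamic program needs to remember only a few quality labels per region. In a general metric, it lets the tasks of a weaker worker attach to the tree of any stronger worker.

This paper makes three contributions, each valid for any number of workers and any $\rho$:

- In Euclidean space of fixed dimension, we improve $1/\rho-\epsilon$ to $1-\epsilon$. The algorithm approximates the entire trade-off curve between quality and length (Theorem 1).
- In a general metric, we give a polynomial-time $1/2$-approximation (Theorem 2). This result and the previous one allow task-dependent qualities with a common order of the workers.
- For arbitrary task-dependent qualities in a general metric, we obtain the ratio $(e-1)/(2e+2)>0.231$ (Theorem 3). The bound suggested for this case in [1, Section VII] is again $1/\rho-\epsilon$.

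## II. Related Works

*a) Worker Recruitment:* We know of no earlier ratio for the CWRP beyond the line that is a constant independent of $\rho$. The Euclidean algorithm of [1] assigns tasks by a minimum spanning forest and then optimizes each tour. Its stated guarantee needs a correction even for $\rho=1$. Put $m$ tasks on a circle with consecutive distances 1, and put a worker radially outside each task at distance just below 1. The forest gives each task to its own worker, for a length near $2m$, while a single tour has length at most $m+2$. We compare with the stated bound and do not use it.

*b) Geometric Routing:* Arora [2] gave an approximation scheme for the Euclidean traveling salesman problem (TSP). The optimal dependence on $\epsilon$ was found in [3] and extended to $k$-TSP in [4]. These results concern one tour. The shifted dissection, the portals and the bottom-up patching in Section IV are Arora's. We adapt them to an unbounded number of tours with different rewards.

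*c) Multiple-Depot Routing:* With equal qualities, the CWRP is the multiple-depot TSP. For an unrestricted number of depots, the best published factor that we know is $1+1/\sqrt2$, by Zhao, Liu and Xiao [5]. It gives the ratio $(2-\sqrt2)/\rho$ for the metric CWRP. Theorem 2 is better when $\rho>4-2\sqrt2\approx1.17$. For smaller $\rho$ in a general metric, their bound remains the better one.

The closest work to Section V is the primal-dual 2-approximation of Rathinam, Ravi, Bae and Sundar [6] for vehicles with ordered travel costs; see also [7]. A lack of quality can be modeled as a surcharge on travel, but a factor 2 on the combined cost does not bound our ratio. We need a guarantee that loses nothing on the quality term. We derive it from the moat growth of Goemans and Williamson [8], comparing a tree with a route as in [9]. Discarding late edges between roots appears in [10], and our forward and backward passes resemble the local-ratio method of [11].

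## III. Problem Statement

### A. Network Model

There are $n$ workers $w_1,\dots,w_n$ and a set $T$ of $m$ tasks, and $N=n+m$. They lie in a metric space with distance $c$. Worker $w_k$ earns quality $q_k(v)>0$ on task $v$.

The qualities are *ordered* if $q_1(v)\le\dots\le q_n(v)$ for every task $v$. They are *heterogeneous* if $q_k(v)=q_k$ does not depend on $v$. The latter is the model of [1, Theorem 4], and after sorting the workers it is a special case of the former.

### B. Problem Formulation

A *schedule* $S$ assigns each task to one worker. Each worker with a task follows a closed tour from its own position through its tasks. Let $Q(S)$ be the total quality and $L(S)$ the total length. As in the examples of [1], quality is counted once per task and cost equals length. The CWRP asks for

$$\mathrm{OPT}=\max_S\ Q(S)/L(S).$$

We assume that some task is at positive distance from every worker, so that $L(S)>0$.

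A *network* is a multigraph on the workers, the tasks and possibly other points, in which every task is connected to a worker. It is *even* if all degrees are even. For a network $H$, let $L(H)$ be its length. For ordered qualities, $Q(H)$ credits each task with the quality of the highest-indexed worker in its component. Merging components cannot decrease $Q$.

**Lemma 1.** *For ordered qualities, a network $H$ yields a schedule of quality $Q(H)$ and length at most $2L(H)$. If $H$ is even, the length is at most $L(H)$.*

*Proof.* Double all edges if $H$ is not even. In each component with a task, the highest-indexed worker follows an Euler tour, shortcut to the tasks. □

### C. Hardness Analysis

With one worker, $Q$ is constant and the CWRP is the TSP. Thus general metrics admit no approximation scheme unless P = NP [12]. For fixed $d\ge2$, under the Gap Exponential Time Hypothesis (Gap-ETH), no $(1-\epsilon)$-approximation in $\mathbb R^d$ runs in time $2^{o(\epsilon^{1-d})}N^{O(1)}$, since the same bound holds for the Euclidean TSP [3].

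## IV. Euclidean Topology

In this section the qualities are ordered and the points lie in $\mathbb R^d$. The dimension $d\ge2$ is fixed, and hidden constants may depend on it. Arithmetic, rounding and square roots take unit time. Let $0<\epsilon\le1/2$ and $\eta=\epsilon/4$.

### A. Rounding

Fix a schedule $S$ that we wish to match. We guess its longest edge length $\Delta$ and the largest quality $q^\circ$ that it earns on one task. There are $N^{O(1)}$ guesses, and the correct one satisfies $\Delta\le L(S)$ and $q^\circ\le Q(S)$.

*1) Qualities:* Put $u=\eta q^\circ/m$. Let $\hat q_k(v)$ be the largest member of $\{0\}\cup\{\lceil(1+\eta)^i\rceil:i\ge0\}$ that is at most $\min\{q_k(v),q^\circ\}/u$. Write $\hat Q$ for the total rounded quality, an integer between 0 and $m^2/\eta$.

We always have $u\hat q_k(v)\le q_k(v)$. For the pairs used by $S$, we also have $u\hat q_k(v)\ge(q_k(v)-u)/(1+\eta)$. Hence

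$$u\hat Q(S)\ge(1-2\eta)Q(S).\tag{1}$$

The *type* of $w_k$ is the function $\hat q_k$. The types are totally ordered, and their number $K$ is at most $n$. For heterogeneous qualities, $K=O(\eta^{-1}\log(m/\eta))$.

*2) Positions:* Join two input points if their distance is at most $\Delta$, and call the resulting components *groups*. Each tour of $S$ stays in one group, and each group has diameter at most $N\Delta$.

Move each point to the center of its cube in a grid of side $\eta\Delta/(2m\sqrt d)$. A schedule has at most $2m$ edges, so the length of any schedule changes by at most $\eta\Delta$. Rescale so that the grid has side 1. The occupied centers are called *sites*, and the points of a group at one site are treated as one vertex. After an integer translation, a group lies in $[0,2^{\Lambda-1}]^d$, where $2^\Lambda=O(N^2/\eta)$. The next two subsections deal with one group.

### B. Light Networks

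For a shift $a\in\{0,\dots,2^{\Lambda-1}-1\}^d$, the root cell is $-a+[0,2^\Lambda]^d$. Split it recursively into $2^d$ equal children, down to unit cubes. A cell of side $2^j$ has *level* $j$.

The level $i(h)$ of a grid hyperplane $h=\{x_t=z\}$ is the largest $j\le\Lambda$ such that $2^j$ divides $z+a_t$. A hyperplane that separates two sites has level below $\Lambda$. For a uniformly random shift,

$$\Pr[i(h)\ge j]=2^{-j}\qquad(0\le j<\Lambda).\tag{2}$$

We use positive integers $r=\Theta(\eta^{1-d})$ and $M=\Theta(\Lambda/\eta)$ with sufficiently large constants, and put $g=2dr$. For $x\in h$, let $\pi_h(x)$ be obtained by rounding the $d-1$ free coordinates of $x$ down to multiples of $2^{i(h)}/M$. The *portals* of a cell are the points $\pi_h(x)$, where $x$ lies in a facet of the cell contained in $h$. Such a facet has side at most $2^{i(h)}$, so a cell has at most $2d(M+1)^{d-1}$ portals.

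A *piece* for a cell is a multigraph with a list of at most $g$ distinguished vertices, called *gates*, located at portals of the cell. Distinct vertices may share a position. Pieces are built recursively:

(a) For a unit cube, the vertices are the gates and, if there is one, the site. Any edges between them are allowed.

(b) For a larger cell, take the disjoint union of one piece for each child. Add edges between their gates, and retain some of these gates as the gates of the new piece.

A network is *light* if it is a piece for the root cell with no gates. Its edges have their Euclidean lengths and need not stay inside any cell.

**Lemma 2.** *Let $H$ be an even network on the sites with a worker in every component. For some shift, there is an even light network $H'$ with a worker in every component such that $\hat Q(H')\ge\hat Q(H)$ and $L(H')\le(1+\eta)L(H)$.*

*Proof.* We modify $H$ under a random shift.

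*Crossings.* Follow each edge through a sequence of unit cubes, changing one coordinate at a time and breaking ties in a fixed order. Each change is a *crossing* $x$, which has a position, a unit facet and a hyperplane. If $t(h)$ is the number of crossings on $h$, then

$$\sum_h t(h)\le\sqrt d\,L(H),$$

because an edge has as many crossings as its $\ell_1$-length. At each crossing, subdivide the edge by two vertices $x^-,x^+$, one belonging to each of the two unit cubes. They are joined by a *link* of length zero. Every other edge now joins two vertices of the same unit cube.

*Patching.* Initially all crossings are *alive*. On each hyperplane $h$, perform rounds $j=0,\dots,i(h)$. In round $j$, consider each facet of a level-$j$ cell on $h$ that contains the unit facets of $k>r$ live crossings. Patch it as follows:

1. Keep the first of these crossings, $x_0$, alive and kill the others.
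2. Delete the links of all $k$ crossings.
3. Form a tree from the link $x_0^-x_0^+$, a minimum spanning tree of the vertices $x^-$, and one of the vertices $x^+$.
4. Insert each edge of this tree once or twice, so that all degrees become even.

Step 4 is possible because the odd vertices after step 2 form an even subset of the tree. Pair them by tree paths, use once each edge that lies on an odd number of paths, and use all other edges twice. Vertices that were connected remain connected. A patch may merge the tours of different workers, which does not decrease $\hat Q$.

Any $k$ points in a $(d-1)$-dimensional cube of side $2^j$ have a spanning tree of length $O(2^jk^{1-1/(d-1)})$. To see this, cut the cube into $\Theta(k)$ equal subcubes and visit them in snake order. Thus the patch costs $O(2^jk\,r^{-1/(d-1)})$.

Fix the $d-1$ coordinates of the shift that are parallel to $h$. They determine the patches that rounds $0,\dots,\Lambda-1$ would perform on $h$. Each patch kills $k-1\ge k/2$ crossings, so the values $k$ sum to at most $2t(h)$. By (2), round $j$ is performed with probability $2^{-j}$. The expected cost on $h$ is therefore $O(t(h)\,r^{-1/(d-1)})$.

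*Moving to portals.* Move both vertices of each crossing $x$ on $h$ to $\pi_h(x)$. Links still have length zero. The subdivision created $2t(h)$ ends of non-link edges at these vertices. Each patch added at most $4(k-1)$ non-link edges, so there are at most $10t(h)$ such ends in total. Each moves by at most $\sqrt d\,2^{i(h)}/M$, and $\mathbb E[2^{i(h)}]\le\Lambda$ by (2).

Summing over $h$, the total expected increase is

$$O\big(r^{-1/(d-1)}+\Lambda/M\big)\,L(H)\le\eta L(H).$$

Fix a shift that meets this bound.

*Lightness.* Let $C$ be a cell of level $j$. Declare $x^\pm$ a gate of $C$ if its unit cube lies in $C$, its unit facet lies on the boundary of $C$, and $x$ is alive after round $j$. There are at most $r$ gates per facet, and all are at portals of $C$. If $j\ge1$, each is also a gate of a child. The root has no gates.

Assign the edges to cells as follows. A subdivided edge goes to its unit cube. A spanning-tree edge of round $j$ goes to the level-$j$ cell on its side. A surviving link on $h$ goes to the cell of level $i(h)+1$ that contains both of its unit cubes. If an edge goes to a cell of level $j\ge1$, its ends were alive after round $j-1$ and are gates of children. This is rule (b).

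Finally, consider a vertex $x^\pm$ that is not a gate of its unit cube. It was killed in round 0, so all its neighbors belong to that cube. Remove it by shortcutting an Euler tour of its component, and discard loops. This preserves parity and the connectivity of the other vertices, and it does not increase the length. After all such removals, rule (a) holds. Every component of the result contains a component of $H$, and hence a worker. □

### C. Dynamic Programming

**Lemma 3.** *For a fixed shift, in time $(KMg)^{O(g)}(N/\eta)^{O(1)}$ we can compute a table of even networks, indexed by integers $z\le m^2/\eta$, with the following properties. Entry $z$, if present, has $\hat Q\ge z$. For every even light network $H'$ with a worker in every component, entry $\hat Q(H')$ is present and has length at most $L(H')$.*

*Proof.* The edges added at one cell have their ends among at most $b=2^dg$ vertices. We may assume that there are at most $2b$ such edges. Otherwise, those outside a spanning forest of them contain a cycle, and deleting it changes neither parity nor connectivity.

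Label each component of a piece with a type. A component is *supplied* if it contains a worker whose type is at least its label. A labeled piece is *valid* if all its non-gate vertices have even degree and all its components without gates are supplied. Its *score* is the sum, over its tasks, of the rounded quality given by the task's label. Its *signature* records:

- the position and the degree parity of each gate;
- the partition of the gates into components;
- the label of each such component and whether it is supplied;
- the score.

There are $(KMg)^{O(g)}(m^2/\eta+1)$ signatures per cell. For each, we store a shortest valid labeled piece.

For a unit cube, we enumerate the possibilities. For a larger cell, we enumerate a signature for each child, at most $2b$ new edges between gates with equal labels, and the list of retained gates. These data determine the added length, the validity of the result and its signature. Thus a child's piece can always be replaced by the stored piece with the same signature, and the table is correct by induction. There are $(N/\eta)^{O(1)}$ cells, which gives the time bound.

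A valid root piece without gates and with score $z$ is an even network with $\hat Q\ge z$. Conversely, label each component of $H'$ with the highest type in it. A non-gate vertex of a subpiece has all its edges in that subpiece, and a component without gates is a whole component of $H'$. So all subpieces are valid, and the score at the root is $\hat Q(H')$. □

### D. The Approximation Scheme

**Algorithm 1.** For every guess $(\Delta,q^\circ)$:

1. Round the instance and form the groups.
2. For each group with a task, apply Lemma 3 to every shift, and keep the shortest network for each score.
3. By the knapsack recurrence, find for each total score a shortest combination of one network per such group.
4. Convert each combination into a schedule by Lemma 1, restore the original positions, and add it to the output list.

**Theorem 1.** *Fix $d\ge2$, and consider an instance in $\mathbb R^d$ with ordered qualities. For every schedule $S$, the list produced by Algorithm 1 contains a schedule $S'$ with*

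$$Q(S')\ge(1-\epsilon)Q(S),\qquad L(S')\le(1+\epsilon)L(S).$$

*In particular, its most efficient schedule has ratio at least $(1-2\epsilon)\mathrm{OPT}$. The running time is $(N/\epsilon)^{O(\epsilon^{1-d})}$. For heterogeneous qualities, it is $2^{O(\epsilon^{1-d}\log(1/\epsilon))}N^{O(1)}$.*

*Proof.* Take the correct guess for $S$. After rounding, $S$ has length at most $(1+\eta)L(S)$. In each group it forms an even network with a worker in every component, where unused workers may be isolated.

By Lemmas 2 and 3, step 3 finds a combination with $\hat Q\ge\hat Q(S)$ and length at most $(1+\eta)^2L(S)$. By (1), the resulting schedule has quality at least $(1-2\eta)Q(S)$. Restoring the positions adds at most $\eta L(S)$, so its length is at most $(1+4\eta)L(S)$. Since $\eta=\epsilon/4$, both inequalities follow.

There are $(N/\epsilon)^{O(1)}$ guesses, groups and shifts, and $g=O(\epsilon^{1-d})$. The first time bound follows from $K\le n$. For heterogeneous qualities, $KMg\le(\epsilon^{-1}\ln N)^{O(1)}$. The second bound then follows from $(\ln N)^s\le s!\,N$ with an integer $s=O(g)$. □

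Running the algorithm with $\epsilon/2$ gives the ratio $1-\epsilon$. By Section III-C, only the factor $\log(1/\epsilon)$ in the exponent of the heterogeneous bound could be removed under Gap-ETH.

## V. General Metric Topology

We now allow any rational distances and ordered rational qualities. For a price $\lambda>0$ per unit of length, we construct a network $F$ with $Q(F)-\lambda L(F)\ge Q(S)-\lambda L(S)$ for every schedule $S$. The only loss will come from doubling $F$.

### A. Charges for One Worker

Fix a worker $w$ and budgets $b_v\in[0,\infty]$ for the tasks. We run the moat growth of [8] on $T\cup\{w\}$ with edge costs $\lambda c$.

Initially every vertex is a *cluster*, and every task has *charge* $p_v=0$. A task is *exhausted* if $p_v=b_v$. A cluster is *active* if it avoids $w$ and contains a task that is not exhausted. Each active cluster $A$ raises a variable $y_A$ from zero at rate 1, and raises the charge of its first unexhausted task at rate 2.

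The *load* of an edge is the sum of $y_A$ over the sets $A$ that contain exactly one of its ends. When the load of an edge between two clusters reaches its cost, we buy the edge and merge the clusters. Simultaneous events are handled one at a time. We stop when no cluster is active.

There are at most $m$ merges and $m$ exhaustions. The process ends with finite charges, because an active cluster keeps loading its edges to $w$. No load exceeds its cost, and every bought edge has load equal to its cost.

The next lemma shows that the same charges pay for a forest whichever tasks are later taken by stronger workers. We write $p(U)=\sum_{v\in U}p_v$.

**Lemma 4.** *The charges have the following properties.*

*(i) Every closed tour through $w$ and a set $U\subseteq T$ has length at least $p(U)/\lambda$.*

*(ii) For every $X\subseteq T$, we can find in polynomial time a set $Y\subseteq T\setminus X$ and a forest $F$ on $Y\cup X\cup\{w\}$ such that $F$ connects every task of $Y$ to $X\cup\{w\}$, every task outside $X\cup Y$ is exhausted, and $\lambda L(F)\le p(Y)$.*

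*Proof.* (i) The tour crosses twice the boundary of every set $A$ with $y_A>0$ that meets $U$. So $p(U)\le2\sum_{A\cap U\ne\emptyset}y_A$, which is at most the total load of the tour and hence at most its cost.

(ii) Put $R=X\cup\{w\}$. Discard each bought edge that merged two clusters both meeting $R$. By induction on the merges, the kept edges span each cluster that avoids $R$, and they connect each vertex of any other cluster to $R$.

Call a set *spent* if it avoids $R$ and was at some moment an inactive cluster. All its tasks are exhausted. Delete the final clusters that avoid $R$, each of which is spent. Then, while some spent set has exactly one remaining edge leaving it, delete its remaining vertices. A path between two vertices outside such a set cannot enter it, so all surviving vertices stay connected to $R$. Let $Y$ be the set of surviving tasks outside $X$, and let $F$ be the surviving forest. It remains to bound its cost.

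Fix a time $\tau$ between events. Among the clusters at time $\tau$ that meet $Y$ and avoid $R$, let $a(\tau)$ be active and $s(\tau)$ inactive. Contract each of them to a node, and contract all clusters that meet $R$ to one further node.

The edges of $F$ between different time-$\tau$ clusters form a forest on these nodes. Indeed, the last-bought edge of a cycle or loop would either have had both ends in one cluster, or have merged two clusters that meet $R$. Hence there are at most $a(\tau)+s(\tau)$ such edges.

Each of the $s(\tau)$ inactive clusters is spent and contains a vertex connected to $R$. By the deletion rule, at least two edges of $F$ leave it. Writing $\deg_F(A)$ for the number of edges of $F$ leaving $A$, we get

$$\sum_{A\text{ active at }\tau}\deg_F(A)\le2\big(a(\tau)+s(\tau)\big)-2s(\tau)=2a(\tau).$$

The left side, which includes the active clusters that meet $X$, is the rate at which the load of $F$ grows. Therefore $\lambda L(F)\le\int2a(\tau)\,d\tau$.

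Each of the $a(\tau)$ active clusters $A$ charges a task $v\in A$ at rate 2, and we claim that $v\in Y$. Otherwise $v$ lies in a deleted spent set $Z$. Since $v$ is not exhausted at time $\tau$, the set $Z$ was an inactive cluster at a later time, and so $A\subseteq Z$. This contradicts $A\cap Y\ne\emptyset$. Thus $\int2a(\tau)\,d\tau\le p(Y)$. □

### B. Combining the Workers

**Algorithm 2** (for a price $\lambda$).

1. Set $\alpha^0_v=-\infty$ for every task $v$.
2. For $k=1,\dots,n$, compute charges $p^k$ for worker $w_k$ with budgets $b^k_v=q_k(v)-\alpha_v^{k-1}$. Set $\alpha^k_v=q_k(v)-p^k_v$.
3. For $k=n,\dots,1$, apply Lemma 4(ii) to $p^k$ with $X=Y_{k+1}\cup\dots\cup Y_n$. Call the result $(Y_k,F_k)$.
4. Return $F=F_1\cup\dots\cup F_n$.

The budgets are nonnegative, because $\alpha_v^{k-1}\le q_{k-1}(v)\le q_k(v)$ for $k\ge2$. Moreover $\alpha^k_v\ge\alpha^{k-1}_v$, with equality exactly when $v$ is exhausted in stage $k$.

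**Lemma 5.** *The output $F$ is a network, and $Q(F)-\lambda L(F)\ge Q(S)-\lambda L(S)$ for every schedule $S$.*

*Proof.* Suppose that $S$ gives the task set $U_k$ to $w_k$ on a tour of length $L_k$. By Lemma 4(i),

$$\sum_{v\in U_k}\big(q_k(v)-\alpha^n_v\big)\le p^k(U_k)\le\lambda L_k.$$

Summing over $k$ gives $Q(S)-\lambda L(S)\le\sum_v\alpha_v^n$.

No task is exhausted in stage 1, so the sets $Y_k$ partition $T$. A task $v\in Y_k$ lies outside $Y_j\cup\dots\cup Y_n$ for each $j>k$, and so it is exhausted in every stage $j>k$. Hence $\alpha^n_v=\alpha_v^k=q_k(v)-p^k_v$.

By downward induction on $k$, the forests $F_k,\dots,F_n$ connect each task of $Y_k$ to a worker of index at least $k$. Thus $F$ is a network, and Lemma 4(ii) gives

$$Q(F)-\lambda L(F)\ge\sum_k\sum_{v\in Y_k}\big(q_k(v)-p_v^k\big)=\sum_v\alpha^n_v.\qquad\square$$

**Theorem 2.** *For ordered qualities in any metric, a schedule with ratio at least $\mathrm{OPT}/2$ can be computed in deterministic polynomial time.*

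*Proof.* Scale the distances and qualities to integers. Let $W=2nm\max c$, which bounds the length of every schedule and of every output of Algorithm 2.

Call $\lambda$ *accepted* if the output $F$ satisfies $Q(F)\ge\lambda L(F)$. By Lemma 5, every positive $\lambda\le\mathrm{OPT}$ is accepted. Bisect the interval $[0,\,1+m\max q]$, raising the lower end on acceptance and lowering the upper end otherwise. The upper end always exceeds $\mathrm{OPT}$. We keep a network $F$ whose ratio is at least the lower end, starting with any output of Algorithm 2.

Once the interval is shorter than $1/W^2$, we have $Q(F)/L(F)>\mathrm{OPT}-1/W^2$. Both $Q(F)/L(F)$ and $\mathrm{OPT}$ are fractions with denominators at most $W$, so $Q(F)/L(F)\ge\mathrm{OPT}$. Lemma 1 now gives the schedule.

The search takes polynomially many steps. Each run of Algorithm 2 has at most $2nm$ events, and each event at most doubles the common denominator of the loads and charges. All numbers therefore have polynomial size. □

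## VI. Discussion

Without a common order of the workers, merging two tours can lose quality, and the arguments above do not apply. A constant ratio still follows by combining two known ideas: independent rounding of assignments [13], and sampling trees before attaching the missed vertices [14].

We use the following result of Post and Swamy [15, Theorem 3.1], stated after scaling. Given a nonnegative rational circulation $x$ and a root, one can compute in polynomial time an explicit distribution over out-arborescences from the root with two properties. Each arc $f$ is used with probability at most $x_f$. Each other vertex $v$ is included with probability $\min\{1,\phi_v\}$, where $\phi_v$ is the maximum flow from the root to $v$ under capacities $x$.

**Theorem 3.** *For arbitrary rational qualities $q_k(v)$ in any metric, a schedule with ratio at least $\frac{e-1}{2(e+1)}\mathrm{OPT}$ can be computed in deterministic polynomial time.*

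*Proof.* Let $B$ be a minimum spanning forest with one worker per component. Every schedule has length at least $L(B)>0$.

For each $k$, introduce a circulation $0\le x^k\le1$ on the complete digraph on $T\cup\{w_k\}$, and variables $z^k_v\ge0$. Put $\bar Q=\sum_{k,v}q_k(v)z^k_v$ and $\bar L=\sum_{k,f}c(f)x^k_f$. Maximize $\bar Q/\bar L$ subject to

$$\sum_kz_v^k=1,\qquad x^k(\delta^{\rm in}(U))\ge z_v^k\quad(v\in U\subseteq T),\qquad\bar L\ge L(B).$$

Every schedule gives a feasible point, so the optimum is at least $\mathrm{OPT}$. This linear-fractional program is solvable in polynomial time, with minimum cuts for separation.

Independently for each $k$, draw an arborescence $J_k$ rooted at $w_k$ from the distribution for $x^k$. It contains $v$ with probability at least $z_v^k$. Give each covered task to the best worker whose arborescence contains it, and let $\tilde Q$ be the quality earned on these tasks.

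For each uncovered task, add its parent edge in $B$. These edges form subtrees hanging from covered tasks or workers. Attach each subtree to one arborescence that contains its top vertex, and give its tasks to that worker. Let $\tilde L$ be twice the total length of the arborescences and added edges. Doubling and shortcutting gives a schedule with $Q\ge\tilde Q$ and $L\le\tilde L$.

For a set $I$ of workers, let $\sigma=\sum_{k\in I}z^k_v\le1$. Some $J_k$ with $k\in I$ contains $v$ with probability at least $1-e^{-\sigma}\ge(1-1/e)\sigma$. Taking $I=\{k:q_k(v)>t\}$ and integrating over $t\ge0$ gives $\mathbb E\tilde Q\ge(1-1/e)\bar Q$. Taking all workers shows that $v$ is uncovered with probability at most $1/e$, and so

$$\mathbb E\tilde L\le2\big(\bar L+L(B)/e\big)\le2(1+1/e)\bar L.$$

Thus $\mu=\mathbb E\tilde Q/\mathbb E\tilde L\ge\frac{e-1}{2(e+1)}\mathrm{OPT}$. Fix the arborescences one at a time, keeping the conditional expectation of $\tilde Q-\mu\tilde L$ nonnegative. By independence, these expectations are computable in polynomial time. The final schedule has ratio at least $\mu$. □

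All three theorems are worst-case results, and we report no experiments. They rely on a worker being allowed to take any number of tasks, so they do not cover load limits or deadlines.

## VII. Conclusion

The quality ratio $\rho$ is not an obstacle to approximating the CWRP. With heterogeneous or ordered qualities, the ratio $1-\epsilon$ is achievable in fixed-dimensional Euclidean space, and $1/2$ in every metric. With arbitrary task-dependent qualities, a smaller constant is achievable. We leave open whether the metric ratio can exceed $1/2$ for unbounded $\rho$, and whether the factor $\log(1/\epsilon)$ in the Euclidean exponent is necessary.
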